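\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sig}{sig}
\title{Distribution-Free Canonical Correlation Analysis with\\ Iterative Leave-One-Out Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Canonical Correlation Analysis (CCA) is used to find a hidden state shared by two views of the data, and it can be computed by regressing each view on the other in turn. When the number of features is comparable to the sample size, sharp conditions for success are known only for special feature distributions, and on sparse data the top sample correlations can be spurious. We analyze the iteration in which every regression leaves out the sample being predicted. Under a hidden state model with bounded likelihood ratios, we determine all eigenvalues of this iteration outside the unit circle. We also prove that, given a gap among them, $O(\log n)$ steps produce features correlated with the hidden state. The distribution within each view, the state space and the bounded linear regression method are arbitrary. For well specified least squares whose signal is not concentrated on high leverage rows, the threshold is at least as good as that of CCA on Gaussian data. In a word co-occurrence model with unequal frequencies, no test has a better threshold.
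\end{abstract}

\section{Introduction}

A standard reason for using CCA \cite{hotelling} is that, when two views are independent given a hidden state, their top canonical variables describe that state \cite{bach,fkz}. Lu and Foster \cite{lufoster} computed CCA on large sparse datasets by alternating least squares (LS) regressions, and later work improved the running time \cite{ge,allenzhu}. These algorithms converge to the \emph{sample} canonical variables. Whether those variables say anything about the hidden state is a statistical question, which \cite{lufoster} sets aside.

The question is delicate when the dimensions $p_1,p_2$ are proportional to the sample size $n$. For Gaussian data with $p_1/n\to a$ and $p_2/n\to b$, Bao, Hu, Pan and Zhou \cite{bhpz} showed that a population canonical correlation $d$ separates from the noise exactly when
\begin{equation}\label{gauss}
d^2\sqrt{\frac{(1-a)(1-b)}{ab}}>1 .
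\end{equation}
Extensions cover linear transforms of independent coordinates and related models \cite{mayang,bg}. Sharp thresholds are also known for two-view models with Gaussian noise of known covariance \cite{li,dhl}. When each view is a single categorical variable, the data form a sparse graph, and the non-backtracking matrix gives sharp results \cite{krzakala,blm,glm,sm}. Neither theory covers sparse, dependent features of very unequal frequency, such as the URL features in \cite{lufoster}.

This paper gives one algorithm and one theorem for all feature distributions. We delete the diagonal of each hat matrix and rescale its rows. Theorem~\ref{main} says that the noise in the resulting iteration is confined to the unit disc. The eigenvalues outside the disc are those of an operator that measures how well \emph{supervised} leave-one-out regression would predict the hidden state from each view. No independence, moment, sparsity, conditioning or incoherence assumption is made on the features. Theorem~\ref{ls} compares the resulting threshold with \eqref{gauss}, Theorem~\ref{conv} proves convergence and recovery, and Theorem~\ref{opt} shows that the threshold can be optimal among all tests.

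Two things make the analysis difficult. The entries of a hat matrix depend on the whole sample and need be neither small nor sparse, so there are no independent entries and no locally tree-like graph. Also, the two hat matrices are dependent, and conditioning on a continuous hidden state leaves no symmetry between samples. We deal with the first problem by applying Cramer's rule to truncated power series, and with the second by expanding the likelihood of the unordered samples.

\section{Background: CCA and Hidden States}

\subsection{Definition}

The rows of $X$ and $Y$ are $x_i$ and $y_i$, where $(z_i,x_i,y_i)$, $i\le n$, are i.i.d.\ and $z_i$ is not observed. The marginal laws are $\pi,P_x,P_y$. All of them may change with $n$, while a constant $K\ge1$ stays fixed.

\begin{definition}\label{model}
The data follow a \emph{hidden state model} if $x$ and $y$ are independent given $z$, and:
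\begin{enumerate}
\item the laws of $x$ and $y$ given $z$ have densities $f_z,g_z\le K$ with respect to $P_x,P_y$;
\item $\rho_x\rho_y\le1-1/K$, where $\rho_x$ and $\rho_y$ are the maximal correlations of $z$ with $x$ and with $y$.
\end{enumerate}
\end{definition}

We assume this throughout. The conditions limit how much the views reveal about $z$ and put no restriction on $P_x,P_y$. The first is automatic if there are finitely many states, each of probability at least $1/K$. The second asks that at least one view be noisy.

Write $\tilde f=f-1$ and $\kappa_x(z,z')=\int\tilde f_z\tilde f_{z'}\,dP_x$. This kernel defines a positive semidefinite operator on $L^2_0(\pi)$, the space of mean zero functions. Its norm is $\rho_x^2$ and its trace is at most $K$. Define $F_x:L^2_0(\pi)\to\mathbb R^n$ by
\[
(F_x\psi)_i=n^{-1/2}\,\E[\psi(z_i)\mid x_i].
\]
Define $\tilde g,\kappa_y,F_y$ in the same way. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $J=I-\one\one^\top/n$. Eigenvalues $\lambda_j$ are listed by decreasing modulus and padded with zeros. ``With high probability'' (w.h.p.) means with probability tending to one.

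\subsection{CCA and Leverage}

Let $H_X$ be the orthogonal projection onto the column space of $X$. Its diagonal entries $h_i$ are the leverage scores. Iterative LS \cite{lufoster} is orthogonal iteration for $H_XH_Y$, whose nonzero eigenvalues are squared sample canonical correlations.

A sample with leverage one in both views creates a correlation equal to one. Suppose that $x,y$ are independent indicators of uniformly chosen words, from vocabularies of sizes $an$ and $bn$. Then about $ne^{-1/a-1/b}$ samples consist of two words that occur nowhere else, and each gives a perfect correlation. The cause is that every sample helps to predict itself. The next lemma describes what is left when this is forbidden.

\begin{lemma}\label{hat}
The matrix $H'=H_X-\diag(h)$ has norm at most one, and its $i$th row has squared norm $h_i(1-h_i)$. If $u$ is in the column space of $X$, then $(H'u)_i=(1-h_i)u_i$.
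\end{lemma}
\begin{proof}
Both $H_X$ and $\diag(h)$ lie between $0$ and $I$. The other claims follow from $H_X^2=H_X$ and $H_Xu=u$.
\end{proof}

\section{Compute CCA by Iterative Leave-One-Out Regression}

A linear regression method maps responses $u$ to fitted values $Au$. We allow any method with the following normalization.

\begin{definition}\label{adm}
An $n\times n$ matrix $A=A(X)$ is an \emph{admissible smoother} if $A(\Pi X)=\Pi A(X)\Pi^\top$ for all permutation matrices $\Pi$, and w.h.p.
\[
A_{ii}=0,\qquad |A_{ij}|\le1,\qquad \|A\|\le K,\qquad
\sum_i f_z(x_i)\sum_jA_{ij}^2\le\sum_i f_z(x_i)\quad\text{for all }z .
\]
Admissibility of $B=B(Y)$ is defined with $g$ in place of $f$.
\end{definition}

The second and fourth conditions hold whenever every row has norm at most one, which can be arranged without knowing the model. Symmetry of $A$ is not required.

\begin{algorithm}[h]
\caption{CCA via iterative leave-one-out regression}\label{alg}
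\begin{algorithmic}
\STATE {\bf Input:} admissible smoothers $A(X),B(Y)$, a target dimension $k$, a number of steps $t$.
\STATE Draw $X_0\in\mathbb R^{n\times k}$ with independent standard normal entries.
\FOR{$j=1$ {\bf to} $t$}
\STATE $Y_j=\mathrm{QR}(JBX_{j-1})$ and $X_j=\mathrm{QR}(JAY_j)$, where QR returns an orthonormal basis.
\ENDFOR
\STATE {\bf Output:} $X_t,Y_t$.
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} is orthogonal iteration for $T=JAJB$. Its behavior is governed by
\[
\Gamma=\Gamma_x\Gamma_y,\qquad \Gamma_x=F_x^*AF_x,\qquad\Gamma_y=F_y^*BF_y .
\]
These operators have bounded trace norm. Since $A$ has zero diagonal,
\[
\langle\psi',\Gamma_x\psi\rangle=\E\Big[\frac1n\sum_i\psi'(z_i)\sum_jA_{ij}\psi(z_j)\,\Big|\,X\Big].
\]
So $\Gamma_x$ is the covariance between labels and their leave-one-out predictions that we would see if the states were observed.

\begin{theorem}\label{main}
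For every hidden state model and every pair of admissible smoothers,
\[
\sup_j\Big|\max\{|\lambda_j(T)|,1\}-\max\{|\lambda_j(\Gamma)|,1\}\Big|\longrightarrow0\quad\text{in probability.}
\]
\end{theorem}

All four theorems are proved in the supplementary materials.

\subsection{A Special Case}

For independent views we may take $z$ constant, so $\Gamma=0$. The spectral radius of $T$ is then at most $1+o_P(1)$. This gives a test of independence whose critical value is the same for all $P_x,P_y$.

This case includes two deterministic matrices in a uniformly random relative order, since each can be relabeled by the ranks of i.i.d.\ uniform variables. For example, let $B$ be a perfect matching and let $A$ have $d\times d$ diagonal blocks $(\one\one^\top-I)/\sqrt{d-1}$. Then $AB$ is the normalized non-backtracking matrix of a random $d$-regular multigraph, and the bound is equivalent to Friedman's theorem \cite{friedman}. Related bounds are known for polynomials in random permutations \cite{bc} and for a sparse bistochastic matrix multiplied by a random permutation \cite{bqz}. The bulk behavior of general permutation invariant matrices is described in \cite{au}.

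\subsection{General Case}

We subtract from $A$ and $B$ their averages given the hidden states, and assemble the remainders into a noise matrix $N$. Moments of high powers of $N$ are dominated by rare events. We work instead with the numerator and denominator of
\[
(I-sN)^{-1}=\operatorname{adj}(I-sN)/\det(I-sN).
\]
Their coefficients are sums over paths and cycles that visit each sample at most twice, and a second moment bound is enough. We need only the first $\log^2n$ coefficients. They determine the first $\log^2n$ powers of $N$, and these control the spectrum.

The use of $\det(I-sN)$ together with traces of fixed powers is due to Bordenave, Chafa\"i and Garc\'ia-Zelada \cite{bcg}; see \cite{coste,clz} for sparse directed graphs. Mohanty and Rajaraman \cite{mr} used second moments of this determinant to bound non-backtracking matrices up to constant factors. Those arguments bound the entire polynomial, which the adjugate lets us avoid. Our expansion of the likelihood of unordered samples is of the kind used for the broken sample problem \cite{baihsing}. Deleting the diagonal of a hat matrix is the idea behind jackknife instrumental variables \cite{jive}.

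\section{Algorithm}

\subsection{Leave-One-Out Least Squares}

For any design matrix, Lemma~\ref{hat} shows that
\begin{equation}\label{loo}
A=\diag(w(h_i))\,\big(H_X-\diag(h)\big),\qquad w(h)=\min\big\{K,(h(1-h))^{-1/2}\big\},
\end{equation}
is admissible. Define $B$ in the same way from $Y$ and its leverage scores $h'$.

Call the views \emph{well specified} if $\E[\psi(z)\mid x]$ is linear in $x$ and $\E[\psi(z)\mid y]$ is linear in $y$, for all $\psi\in L^2_0(\pi)$. The features may include an intercept. Indicator features of a categorical variable are always well specified. Let $d_1\ge d_2\ge\cdots$ be the population canonical correlations.

\begin{theorem}\label{ls}
Suppose that the views are well specified and that, for constants $a,b\in(0,1/2]$,
\begin{equation}\label{lev}
F_x^*\diag(h)F_x\preceq aF_x^*F_x+o_P(1)I,\qquad F_y^*\diag(h')F_y\preceq bF_y^*F_y+o_P(1)I .
\end{equation}
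Put $\alpha=\sqrt{(1-a)/a}$ and $\beta=\sqrt{(1-b)/b}$, and use \eqref{loo} with $K\ge2\max(\alpha,\beta)$. Then
\[
\lambda_j(\Gamma)\ge\alpha\beta\,d_j^2-o_P(1)\quad\text{for every }j .
\]
Hence every $d_j$ that satisfies \eqref{gauss} with a constant margin gives, w.h.p., an eigenvalue of $T$ bounded away from the unit disc.
\end{theorem}

\begin{remark}
Condition \eqref{lev} says that the leverage, averaged with weights equal to the squared signal, is at most $a$. The unweighted average is at most $p_1/n$. So $a=\lim p_1/n$ is allowed unless the signal favors high leverage rows, and then uneven leverage costs nothing relative to Gaussian data. For two equally likely states, \eqref{lev} holds for every design with any $a\ge p_1/(n\rho_x^2)$, because the posterior mean of a sign is at most one in absolute value.
\end{remark}

Theorems~\ref{main} and~\ref{conv} do not require the views to be well specified. They also apply to ridge regression and principal component regression, after the diagonal is deleted and the rows are rescaled.

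\subsection{Fast Algorithm}

Exact leverage scores are expensive, and they can be avoided. Assign each sample independently to one of $m$ folds, and let $D_c$ be the diagonal indicator matrix of fold $c$. Projecting $O(\epsilon^{-2}\log n)$ Gaussian vectors gives estimates $\hat h_i\in[0,1]$ with $\max_i|\hat h_i-h_i|\le\epsilon$ w.h.p., as in \cite{ss}. Put
\[
\hat A=(1+C\epsilon)^{-1}\diag(w(\hat h_i))\Big(H_X-\sum_{c\le m}D_cH_XD_c\Big).
\]
Multiplying a vector by $\hat A$ takes $m+1$ LS solves with the design $X$.

\begin{lemma}\label{fast}
For a suitable $C=C(K)$, the matrix $\hat A$ is admissible and $\|F_x^*(\hat A-A)F_x\|\le O(\epsilon+1/m)+o_P(1)$, where $A$ is given by \eqref{loo}.
\end{lemma}
\begin{proof}
Regard the fold label and the Gaussian coordinates of sample $i$ as part of $x_i$. This leaves $f_z$ unchanged and makes $\hat A$ equivariant. The matrix in parentheses has norm at most one and is obtained from $H_X-\diag(h)$ by setting entries to zero. As $w$ is Lipschitz, $\hat A$ is admissible and is within $O(\epsilon)$ in norm of the matrix $A'$ with entries $A_{ij}\one\{i,j\text{ in different folds}\}$. These indicators have mean $1-1/m$ and are pairwise independent over unordered pairs. Given $X$, the kernel of $F_x^*A'F_x$ therefore has mean $(1-1/m)\Gamma_x$ and pointwise variance $O(\|A\|_F^2/n^2)=O(1/n)$.
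\end{proof}

\subsection{Error Analysis}

We measure the dependence of a feature vector $u\in\mathbb R^n$ on the hidden states by
\[
\sig(u)=\frac{1}{n\|u\|^2}\sum_{i,j}u_iu_j\,(\kappa_x+\kappa_y)(z_i,z_j).
\]
This is a weighted sum of squared empirical correlations between $u$ and fixed functions of the state. With two states there is a single term. If $u$ is independent of the states, then $\E\sig(u)\le2K/n$.

\begin{theorem}\label{conv}
Fix $k\ge1$ and $\delta\in(0,1]$. The following hold on the event
\[
|\lambda_k(\Gamma)|\ge(1+\delta)\max\{1,|\lambda_{k+1}(\Gamma)|\}.
\]
\begin{enumerate}
\item The sine of the largest angle between the span of $X_t$ and the dominant $k$-dimensional invariant subspace of $T$ is at most $O_P(n^{3/2})(1+\delta)^{-t/3}$.
\item Let $t\ge10\delta^{-1}\log n$. For every $\epsilon>0$ there is $c>0$ such that, outside an event of probability $\epsilon+o(1)$, every nonzero $u$ in the span of $X_t$ or in the span of $Y_t$ has $\sig(u)\ge c$.
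\end{enumerate}
\end{theorem}

Since $\Gamma$ has bounded trace norm, a gap of constant size exists at some bounded index whenever $|\lambda_1(\Gamma)|$ exceeds one by a constant. With the smoothers of Lemma~\ref{fast} and fixed $m,\epsilon$, the whole computation takes $O(k\delta^{-1}\log n)$ LS solves.

\section{Example: Word Co-occurrence}

Consider a model of the word and context data in \cite{lufoster}. The views are indicators of words with known frequency vectors $\mu,\nu$. Assume that all frequencies are $O(1/n)$, and that
\[
n\|\mu\|^2\to\tau_x\ge1,\qquad n\|\nu\|^2\to\tau_y\ge1 .
\]
Give the words of the first view uniform random signs $\xi_v$, conditioned on $\bar\xi^2\le2\|\mu\|^2$, where $\bar\xi=\sum_v\mu_v\xi_v$. Put $\tilde\xi=\xi-\bar\xi$, and draw $\tilde\eta$ independently in the same way for the second view. For a constant $d\in(0,1)$, let
\begin{equation}\label{words}
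\Pr(x=v,\ y=v')=\mu_v\nu_{v'}\,(1+d\,\tilde\xi_v\tilde\eta_{v'}).
\end{equation}
The canonical correlation is $d+o(1)$. Here we use the weights $w(h)=\min(K,1/h)/\sigma$ in \eqref{loo}, with a constant $\sigma$ for each view.

\begin{theorem}\label{opt}
If $d^4\tau_x\tau_y>1$, then for suitable constants the spectral radius of $T$ distinguishes \eqref{words} from independent views, with both error probabilities tending to zero. If $d^4\tau_x\tau_y<1$, no test does so.
\end{theorem}

This is the Kesten--Stigum threshold familiar from block models \cite{mns,blm,glm}. We include it to show that the generality of Theorem~\ref{main} costs nothing in the constant.

\section{Conclusion and Future Work}

Leaving each sample out of its own regression gives a version of iterative LS whose noise level does not depend on the feature distribution. Its outlying eigenvalues are determined by two supervised prediction problems, and its output is correlated with the hidden state.

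Several questions remain. Bounded likelihood ratios allow finite Gaussian mixtures but exclude a jointly Gaussian hidden state. We prove a positive correlation without finding its limit, and we prove optimality only in the word model. The best row weights for a general design are not known, and we have not tested the method on real data.

\appendix
\section*{Supplementary Materials}

We set a smoother to zero when one of the four conditions displayed in Definition~\ref{adm} fails. This preserves equivariance, so we may assume that they always hold. Constants $C,c>0$ depend only on $K$ and on the fixed parameters of the statement being proved. We take $n$ large and put $L=\lceil\log^2n\rceil$.

\section{A Moment Bound}

Define
\[
m_x(z)=\frac1n\sum_if_z(x_i),\qquad
\hat f_z(i)=\frac{f_z(x_i)}{n\max\{m_x(z),1/2\}},
\]
\[
c_x(z,z')=\sum_{i,j}\hat f_z(i)A_{ij}\hat f_{z'}(j),\qquad
S_x(z,z')=\frac1n\sum_{i,j}f_z(x_i)A_{ij}^2f_{z'}(x_j),
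\]
and likewise for the second view. The functions $m_x,c_x,S_x$ do not depend on the order of the rows, and $|c_x|\le C/n$. Call $z$ \emph{typical} if $m_x(z)$ and $m_y(z)$ are within $n^{-1/3}$ of one. Since $\int f_z(x)\,d\pi(z)=1$, admissibility gives
\begin{equation}\label{S}
S_x\le K^4,\qquad\int S_x(z,z')\,d\pi(z')\le1+n^{-1/3}\quad\text{for typical }z .
\end{equation}
The centered matrix $A^\circ$ has zero diagonal and entries $A^\circ_{ij}=A_{ij}-c_x(z_i,z_j)$ for $i\ne j$. Define $B^\circ$ similarly.

A \emph{graph} will be a directed multigraph without loops, with at most $2L$ arcs and degrees at most a fixed $\Delta$. A connected component is \emph{good} if it has two vertices and at least two arcs. Any other component that has an arc is \emph{bad}. Suppose a good component has states $z,z'$ at its vertices, and a fraction $q$ of its arcs point from the first vertex to the second. Its \emph{weight} in the first view is
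\[
S_x(z,z')^qS_x(z',z)^{1-q}.
\]
Put $\gamma(0)=0$ and $\gamma(b)=\max\{1/2,\ b/(4\Delta+4)\}$ for $b\ge1$. This function is subadditive.

We use two published inequalities.
\begin{itemize}
\item \emph{Graph sums} \cite{ms}. Attach an $n\times n$ matrix $T_e$ to each arc $e=(u,u')$ of a connected graph. Then $|\sum_\phi\prod_e(T_e)_{\phi(u)\phi(u')}|\le n^{\ell/2}\prod_e\|T_e\|$, where $\phi$ runs over all maps from the vertices to $[n]$. Here $\ell=2$ if there is no bridge. Otherwise $\ell$ is the number of leaves in the tree of two-edge-connected components.
\item \emph{Concentration} \cite[Theorem 6.7]{conc}. Let $Z$ be a function of independent variables, and let $Z_i$ be its infimum over the $i$th variable. If $\sum_i(Z-Z_i)^2\le\nu$ always, then $\Pr(Z-\E Z>t)\le e^{-t^2/(2\nu)}$.
\end{itemize}

\begin{lemma}[One view]\label{one}
Fix $X$ and a graph on $v\le2L+2$ vertices, of which $o$ are isolated and $b$ lie in bad components. Fix typical states $z_u$ and functions $\omega_u:[n]\to[-1,1]$, all but at most $l$ of which are identically one. Then
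\[
\Big|\sum_{\phi\ \mathrm{injective}}\ \prod_uf_{z_u}(x_{\phi(u)})\,\omega_u(\phi(u))\prod_{\mathrm{arcs}\ (u,u')}\big(A_{\phi(u)\phi(u')}-c_x(z_u,z_{u'})\big)\Big|
\]
is at most $2K^o(C_\Delta v)^{2b}\,n^{(v+o+\min(l,b))/2-\gamma(b)}$ times the product of the weights of the good components.
\end{lemma}

\begin{proof}
First fix the images of the vertices outside bad components, and let $F$ be the set of these images. We bound the sum over the other $b$ vertices by color-coding \cite{ayz}. Color each element of $[n]\setminus F$ independently with a uniformly chosen bad vertex. The injective sum equals $b^b$ times the expectation of the sum over maps that send each $u$ to an element of color $u$. The latter sum is a product over components.

\emph{Components with $v'\ge3$ vertices.} Absorb the vertex weights and color indicators into the arc matrices, which then have norm at most $C$. Let $v_1$ be the number of vertices of degree one. Each is adjacent to a vertex of larger degree, so $v'-v_1\ge v'/(\Delta+1)$. A leaf of the bridge tree is either a vertex of degree one or contains at least two vertices of larger degree. So if there is a bridge, $\ell\le v'-(v'-v_1)/2$. With or without a bridge,
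\[
\ell\le v'-\max\{1,v'/(2\Delta+2)\}.
\]
The component therefore contributes at most $C_\Delta^{v'}n^{v'/2-\gamma(v')}$.

\emph{Single arcs $(u,u')$.} The factor is always at most $Cn$. We use this bound for the at most $\min(l,b)$ arcs at which some $\omega$ is not identically one. For the other arcs the factor is $Z=\chi^\top\tilde A\chi'$, where $\chi,\chi'$ indicate the two colors and
\[
\tilde A_{ij}=f_{z_u}(x_i)\big(A_{ij}-c_x(z_u,z_{u'})\big)f_{z_{u'}}(x_j)\one\{i\ne j\}.
\]
We have $\|\tilde A\|\le C$. By the definition of $c_x$, the entries of $\tilde A$ sum to $O(1)$. Removing the rows and columns in $F$ changes this sum by at most $C\sqrt{nv}$, so $|\E Z|\le C\sqrt{nv}$. Recoloring $i$ changes $Z$ by at most $|(\tilde A\chi')_i|+|(\tilde A^\top\chi)_i|$, and the squares of these numbers sum to at most $Cn$. Concentration for $\pm Z$ gives
\[
\|Z\|_{L^b}\le C\sqrt{nv}=C\sqrt v\,n^{1-\gamma(2)}.
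\]
By H\"older's inequality and subadditivity, the sum over bad vertices is at most $(C_\Delta v)^{2b}n^{(b+\min(l,b))/2-\gamma(b)}$, uniformly in $F$.

Now sum over the remaining vertices in absolute value, dropping injectivity between components. An isolated vertex gives at most $Kn$. Consider a good component with $j\ge2$ arcs. Its centered entries are at most $1+C/n$ in absolute value, and subtracting the weighted mean $c_x$ can only reduce the weighted sum of squares. By H\"older's inequality it gives at most $(1+C/n)^jn$ times its weight. Finally, $(1+C/n)^{2L}\le2$.
\end{proof}

Next take an $A$-graph and a $B$-graph on a common set $V\subset[n]$ of $v\le2L+2$ samples. Assume that every sample in $V$ meets an arc, and that $o\le4$ of them meet arcs of only one graph. Let $b$ be the number of vertices in bad components, added over the two graphs. Let $\mathcal I$ be the supremum over $X,Y$ of the integral, over typical $(z_i)_{i\in V}$ with respect to $\pi^{\otimes V}$, of the product of the weights of all good components.

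\begin{lemma}[Two views]\label{two}
Let $|\chi|\le1$ be a function of $(z_i)_{i\in V}$ and of the two unordered sets of rows. Then
\[
n^v\Big|\E\Big[\chi\prod_{A\text{-arcs}}A^\circ_{ij}\prod_{B\text{-arcs}}B^\circ_{ij}\Big]\Big|
\le C\,(C_\Delta v)^{4b}\,n^{o/2-\gamma(b)}\,\mathcal I+e^{-c\log^4n}.
\]
The leading constant does not depend on $\Delta$.
\end{lemma}

\begin{proof}
The integrand is at most $2$ in absolute value. By Hoeffding's inequality, all $z_i$ with $i\in V$ are typical except with probability $e^{-cn^{1/3}}$. Since $n^v=e^{O(\log^3n)}$, we may insert the indicator of that event. Call the resulting integrand $\Phi$.

\emph{Step 1: expand the likelihood.} Let $\E_0$ denote expectation when all $z_i,x_i,y_i$ are independent. Integrating out the states outside $V$ gives
\[
\E\Phi=\E_0\Big[\Phi\prod_{i\in V}f_{z_i}(x_i)g_{z_i}(y_i)\prod_{j\notin V}\Big(1+\int\tilde f_\zeta(x_j)\tilde g_\zeta(y_j)\,d\pi(\zeta)\Big)\Big].
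\]
By equivariance, $\Phi$ is unchanged when the $y_j$ with $j\notin V$ are permuted. Average the last product over these permutations. It becomes
\begin{equation}\label{expand}
\sum_{D=0}^{n-v}\frac1{D!\,(n-v)_D}\int\mathsf f_\zeta(V^c)\,\mathsf g_\zeta(V^c)\,d\pi^{\otimes D}(\zeta).
\end{equation}
Here $(m)_D$ is the falling factorial,
\[
\mathsf f_\zeta(I)=\sum_{j_1,\dots,j_D\in I\ \mathrm{distinct}}\ \prod_{a\le D}\tilde f_{\zeta_a}(x_{j_a}),
\]
and $\mathsf g$ is defined similarly. As $\tilde f_\zeta$ has mean zero,
\begin{equation}\label{norm}
\E_0\int\mathsf f_\zeta(I)^2\,d\pi^{\otimes D}
=(|I|)_D\sum_{\sigma\in S_D}\int\prod_a\kappa_x(\zeta_a,\zeta_{\sigma(a)})\,d\pi^{\otimes D}
=(|I|)_D\,D!\,e_D ,
\end{equation}
where $\sum_De_Dt^D=\det(I-t\kappa_x)^{-1}$ by the cycle expansion.

Put $\theta_x=\rho_x+1/(6K)$ and $\theta_y=\rho_y+1/(6K)$. Evaluating the series at $t=\theta_x^{-2}$ and using $\tr\kappa_x\le K$ gives $e_D\le C\theta_x^{2D}$. Also $\theta_x\theta_y\le\theta:=1-1/(2K)$. By Cauchy--Schwarz, term $D$ of \eqref{expand} has $L^1$ norm at most $C\theta^D$. The terms with $D>\log^4n$ thus contribute at most $Cn^vK^{2v}\theta^{\log^4n}\le e^{-c\log^4n}$ to $n^v|\E\Phi|$. We discard them.

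\emph{Step 2: restore the samples in $V$.} The number $\mathsf f_\zeta(I)$ is the coefficient of $t_1\cdots t_D$ in $\prod_{j\in I}(1+\sum_at_a\tilde f_{\zeta_a}(x_j))$. Dividing the product over $[n]$ by the factors with $j\in V$ gives
\[
\mathsf f_\zeta(V^c)=\sum_{S\subset[D]}(-1)^{|S|}\,\mathsf f_{\zeta_{S^c}}([n])\sum_{\iota:S\to V}\ \prod_{i\in V}|\iota^{-1}(i)|!\ \prod_{a\in S}\tilde f_{\zeta_a}(x_{\iota(a)}).
\]
For $|S|=l$, the factorial coefficients sum to $v(v+1)\cdots(v+l-1)\le(v+D)^l$. The last product is $K^l$ times a product of vertex weights as in Lemma~\ref{one}. The factor $\mathsf f_{\zeta_{S^c}}([n])$ is symmetric in \emph{all} rows of $X$. Expand $\mathsf g_\zeta(V^c)$ in the same way, with a set of size $l'$.

Under $\E_0$ we may permute the rows of $X$ and the rows of $Y$ independently. For fixed states and fixed $\zeta$, each of the two averages is $1/(n)_v\le2n^{-v}$ times a sum covered by Lemma~\ref{one}. Apply that lemma, integrate over the states in $V$, and bound the symmetric factors by Cauchy--Schwarz and \eqref{norm}. Since $(n-v)_D\ge n^D/2$, the terms with given $D,l,l'$ contribute to $n^v|\E\Phi|$ at most
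\[
C\theta^D\Big(\frac{C(v+D)^2}{\sqrt n}\Big)^{l+l'}n^{\min(l+l',b)/2}\cdot(C_\Delta v)^{2b}n^{o/2-\gamma(b)}\,\mathcal I .
\]
As $(v+D)^2=o(\sqrt n)$, the factors before the dot sum over $l,l'$ to at most $C\theta^D(C(v+D))^{2b}$. As $b\le2v$, these sum over $D$ to at most $C(Cv)^{2b}$.
\end{proof}

\section{The Noise Has No Outliers}

Let $P_{il}=\hat f_{z_i}(l)$ and $Q_{il}=\hat g_{z_i}(l)$, so that $(PAP^\top)_{ij}=c_x(z_i,z_j)$. Put
\[
N=\begin{pmatrix}0&A^\circ\\B^\circ&0\end{pmatrix},\qquad
U=[\,P,\ Q,\ \one/\sqrt n\,],\qquad\cU=\diag(U,U).
\]
The entry $(UU^\top)_{ij}$ is $O(1/n)$ and depends only on $z_i,z_j$ and the unordered rows. In particular $\|\cU\|_F\le C$. Define polynomials by
\[
\det(I-sN)=\sum_kD_ks^k,\qquad
\det(I-sN)\big((I-sN)^{-1}-I\big)=\sum_kG_ks^k .
\]

\begin{lemma}\label{coef}
For $1\le k\le L$,
\[
\E D_k^2,\quad n^{-1}\E\|G_k\|_F^2,\quad\E\|G_k\cU\|_F^2,\quad n^{1/2}\E\|\cU^\top G_k\cU\|_F^2\quad\text{are all at most } e^{C\sqrt k}.
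\]
For each fixed $k$, $\limsup_n\E(\tr N^k)^2\le Ck^2$.
\end{lemma}

\begin{proof}
Each sample corresponds to two indices of $N$, which we call nodes. Walks on nodes alternate between $A$-arcs and $B$-arcs. By the expansion of the determinant, $D_k$ is a signed sum over families of node-disjoint cycles with $k$ arcs in total. By Cramer's rule, $(G_k)_{\alpha\beta}$ is a similar sum in which the family also contains a node-disjoint simple path of positive length from $\alpha$ to $\beta$. If $\alpha=\beta$, this path is a cycle.

Each of the four second moments is therefore a sum over pairs of families. A pair defines an $A$-graph and a $B$-graph on at most $2k+2$ samples, with $\Delta=4$. Its \emph{shape} is the pair up to relabeling of the samples. There are at most $(Ck)^{Ck}$ shapes, so the additive errors in Lemma~\ref{two} are negligible.

\emph{Chains and rings.} Call a sample \emph{regular} if it carries no end of a path and lies in a good component of both graphs. At most $b+4$ samples are irregular. Join good components that share a regular sample. This produces at most $b+4$ \emph{chains}, which end at irregular samples, and some closed \emph{rings} of regular samples.

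A family that enters a regular sample through one of its two components leaves through the other. So all components of a chain or ring have the same \emph{type}, namely the record of which families traverse it in which directions. There are at most $16$ types. In particular the exponent $q$ in the weights is constant along a chain or ring.

Fix the states at the irregular samples and at one sample of each ring. By H\"older's inequality, the integral along a chain or ring is at most a geometric mean of two integrals of the form
\[
\int S(z_0,z_1)S(z_1,z_2)\cdots S(z_{j-1},z_j)\,d\pi(z_1)\cdots d\pi(z_{j-1}),
\]
one for each direction, where $S$ alternates between $S_x$ and $S_y$. Bound the last factor by $K^4$ and integrate backwards using \eqref{S}. The result is at most $C$. Hence
\[
\mathcal I\le C^{\,b+4+\#\mathrm{rings}}.
\]

\emph{Counting shapes.} Apart from its rings, a shape is specified by the ends of the paths, the arcs in bad components, and the ends, length and type of each chain. For a given $b$ there are at most $(Ck)^{C(b+1)}$ choices.

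Suppose there are $m_\tau$ rings in isomorphism class $\tau$. Permuting isomorphic rings fixes the pair, so the shape has at most $n^v/\prod_\tau m_\tau!$ labelings. There are at most $16$ classes of each length, and the total length is at most $k$. With $y=e^{-1/\sqrt k}$,
\[
\sum_{(m_\tau)}\prod_\tau\frac{C^{m_\tau}}{m_\tau!}\le y^{-k}\exp\Big(\frac{16C}{1-y}\Big)\le e^{C'\sqrt k}.
\]
Since $k\le L$ and $\gamma(b)=\max(1/2,b/20)$,
\[
\sum_{b\ge1}(Ck)^{C(b+1)}n^{-\gamma(b)}\le(Ck)^{C'}n^{-1/2}.
\]
By Lemma~\ref{two}, the pairs with a given value of $o$ contribute at most $e^{C\sqrt k}n^{o/2}$ if $b=0$, and at most $e^{C\sqrt k}n^{(o-1)/2}$ in total if $b\ge1$.

\emph{The ends of the paths.} If a sample meets only one of the two graphs, then every arc at that sample begins or ends a path there. When $b=0$ the sample has degree at least two, so it carries two of the four ends. Thus $b=0$ implies $o\le2$. The four bounds now follow.
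\begin{itemize}
\item For $D_k^2$ we have $o=0$.
\item For $\|G_k\|_F^2$ the paths share both ends, so $o\le2$.
\item For $\|G_k\cU\|_F^2$ they share their starting node, so $o\le3$. An entry of $\cU\cU^\top$ supplies a factor $C\chi/n$.
\item For $\|\cU^\top G_k\cU\|_F^2$ we have $o\le4$, and two such entries supply a factor $C\chi/n^2$.
\end{itemize}

\emph{Traces.} The quantity $(\tr N^k)^2$ is a sum over pairs of closed walks, with $o=0$ and $\Delta=2k$. For fixed $k$, the shapes with $b\ge1$ contribute $o(1)$. If $b=0$, every sample has exactly one neighbor in each graph. Each walk then goes around a ring a whole number of times in one direction. There are at most $Ck^2$ such shapes, and each has $\mathcal I\le C$.
\end{proof}

Now put
\[
M=\begin{pmatrix}0&A-PAP^\top\\B-QBQ^\top&0\end{pmatrix},\qquad R(s)=(I-sM)^{-1}.
\]
The blocks of $M$ and $N$ differ only on their diagonals, so $\|M-N\|\le C/n$.

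\begin{lemma}\label{res}
Fix $r<1$. W.h.p.\ $R(s)$ exists for all $|s|\le r$. Uniformly on this disc,
\[
\|R\|=O_P(\sqrt n),\qquad\|R\,\cU\|_F=O_P(1),\qquad\|\cU^\top(R-I)\cU\|_F=O_P(n^{-1/4}).
\]
\end{lemma}

\begin{proof}
Fix $r<r_1<r_2<1$. Let $D^\le$ and $G^\le$ be the two polynomials truncated at degree $L$, and let $\varphi_m(s)=\sum_{k=1}^m\tr(N^k)s^k/k$.

Fix $\epsilon>0$. By Lemma~\ref{coef} and Markov's inequality there is a number $a$, \emph{not depending on $m$}, with the following property. For each fixed $m$ and large $n$, with probability at least $1-\epsilon$, both $|D^\le|$ and $|\varphi_m|$ are at most $a$ on $|s|\le r_2$.

The function $D^\le-e^{-\varphi_m}$ vanishes to order $m+1$ at zero. By the Schwarz lemma its modulus on $|s|\le r_1$ is at most $(a+e^a)(r_1/r_2)^{m+1}$. For large $m$ this is below $e^{-a}/2$, and then $|D^\le|\ge e^{-a}/2$. Thus w.h.p.\ $D^\le$ has no zero in $|s|\le r_1$, and $1/D^\le=O_P(1)$ uniformly there.

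The Taylor coefficients of $G^\le/D^\le$ of degree $1\le k\le L$ are exactly $N^k$. Cauchy's estimate and Lemma~\ref{coef} give, uniformly for these $k$,
\[
\|N^k\|\le O_P(\sqrt n)r_1^{-k},\quad
\|N^k\cU\|_F\le O_P(1)r_1^{-k},\quad
\|\cU^\top N^k\cU\|_F\le O_P(n^{-1/4})r_1^{-k}.
\]
In particular $\|(sN)^L\|\le n^{-10}$ w.h.p.\ for $|s|\le r$. The identity
\[
R_N:=(I-sN)^{-1}=(I-(sN)^L)^{-1}\sum_{k<L}(sN)^k
\]
proves the three bounds for $R_N$. They pass to $R=(I-sR_N(M-N))^{-1}R_N$, because $\|R_N(M-N)\|=O_P(n^{-1/2})$.
\end{proof}

\section{Proofs of Theorems \ref{main} and \ref{conv}}

We use three standard facts, all uniform in the dimension \cite{ds,simon}.
\begin{itemize}
\item $\det(I+S)$ is uniformly continuous in trace norm on bounded sets.
\item $\det_2(I+S)=\det(I+S)e^{-\tr S}$ is uniformly continuous in Frobenius norm on bounded sets.
\item (Carleman) $\|(I+S)^{-1}\|\le e^{(1+\|S\|_F^2)/2}/|\det_2(I+S)|$.
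\end{itemize}

The following also hold:
\begin{equation}\label{lln}
\|P^\top JQ-F_xF_y^*\|_F=o_P(1),\qquad
\big\|PP^\top-\tfrac1n[1+\kappa_x(z_i,z_j)]_{ij}\big\|_F=o_P(1),
\end{equation}
and likewise for $QQ^\top$. Indeed, w.h.p.\ all $z_i$ are typical. Each of $n(P^\top Q)_{lj}$, $(P^\top\one)_l$ and $n(PP^\top)_{ij}$ is then within $o(1)$ of an average of $n$ bounded terms. Given the at most two samples named in the entry, the other terms are i.i.d. Their means are, respectively, $1+n(F_xF_y^*)_{lj}$, $1$ and $1+\kappa_x(z_i,z_j)$. Summing the mean square errors over the entries gives \eqref{lln}.

\begin{proof}[Proof of Theorem \ref{main}]
Let
\[
\cT=\begin{pmatrix}0&JA\\JB&0\end{pmatrix},\qquad
\bar\cT=\begin{pmatrix}0&JPAP^\top\\JQBQ^\top&0\end{pmatrix}.
\]
By the definition of $U$, there are matrices $E,E'$ of bounded norm with $\bar\cT=\cU E\cU^\top$ and $\diag(I-J,I-J)=\cU E'\cU^\top$. Hence
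\[
\cT=M+\cU V,\qquad V=E\cU^\top-E'\cU^\top M .
\]
Put $\Theta=E\cU^\top\cU$, which has bounded Frobenius norm. Fix $r<1$. By Lemma~\ref{res}, uniformly on $|s|\le r$ and in Frobenius norm,
\[
sVR\,\cU=s\Theta+(sE-E')\,\cU^\top(R-I)\cU=s\Theta+o_P(1).
\]
The matrix $\Theta$ has the same nonzero eigenvalues as $\bar\cT$, so its trace is zero. Therefore
\[
{\det}_2(I-s\Theta)=\det\big(I-s^2A(P^\top JQ)B(Q^\top JP)\big).
\]
By \eqref{lln}, replacing $P^\top JQ$ with $F_xF_y^*$ changes the product by $o_P(1)$ in trace norm. So
\begin{equation}\label{dets}
{\det}_2(I-sVR\,\cU)=\det(I-s^2\Gamma)+o_P(1)\quad\text{uniformly on }|s|\le r .
\end{equation}
On the other hand,
\[
\det(I-s^2T)=\det(I-s\cT)=\det(I-sM)\det(I-sVR\,\cU),
\]
and w.h.p.\ the first factor on the right has no zero in the disc. Thus the left side of \eqref{dets} has the same zeros there as $\det(I-s^2T)$, with multiplicity.

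The functions $\det(I-s^2\Gamma)$ equal one at zero and are bounded by $e^{C|s|^2}$. They lie in a compact family of analytic functions that does not contain the zero function. By Hurwitz's theorem, the ordered moduli of the zeros of $\det(I-s^2T)$ and $\det(I-s^2\Gamma)$, truncated at $r$, differ by $o_P(1)$. Since $r<1$ is arbitrary, the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{conv}]
Put $\mu_+=|\lambda_k(\Gamma)|(1+\delta)^{-1/3}$, $\mu_-=|\lambda_k(\Gamma)|(1+\delta)^{-2/3}$ and $r=(1+\delta)^{-1/8}$. By Theorem~\ref{main}, w.h.p.\ $T$ has $k$ eigenvalues of modulus above $\mu_+$ and all others below $\mu_-$, with constant margins. Let $\Pi$ be the spectral projection for these $k$ eigenvalues and let $\cW$ be its range.

\emph{Part 1.} On the circles $|s|^{-2}=\mu_\pm$ we have $|\det(I-s^2\Gamma)|\ge c$, because each factor $1-s^2\lambda_j(\Gamma)$ is bounded away from zero and $\sum_j|\lambda_j(\Gamma)|\le C$. By \eqref{dets} and Carleman's inequality, $(I-sVR\,\cU)^{-1}$ is bounded there. Hence
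\[
(I-s\cT)^{-1}=R+sR\,\cU(I-sVR\,\cU)^{-1}VR
\]
has norm $O_P(\sqrt n)$. Its upper left block is $(I-s^2T)^{-1}$. Contour integration gives
\[
\|T^t(I-\Pi)\|\le O_P(\sqrt n)\mu_-^t,\qquad\|(T|_\cW)^{-t}\|\le O_P(\sqrt n)\mu_+^{-t}.
\]
The nonzero singular values of a projection are at least one, so $1/\sigma_{\min}(\Pi X_0)=O_P(1)$. Also $\|X_0\|=O_P(\sqrt n)$. Therefore
\[
\frac{\|T^t(I-\Pi)X_0\|}{\sigma_{\min}(T^t\Pi X_0)}\le O_P(n^{3/2})(\mu_-/\mu_+)^t .
\]
Since $X_t$ spans the columns of $T^tX_0$, part 1 follows.

\emph{Part 2.} The space $\cW\oplus JB\cW$ is the invariant subspace of $\cT$ for its $2k$ largest eigenvalues. Let $W$ be an orthonormal basis of it, with $\cT W=W\Lambda$. The matrix $\Lambda$ has bounded size and norm, and its eigenvalues lie a constant distance outside the circle of radius $\sqrt{\mu_+}$. So $\|\Lambda^{-j}\|\le C\mu_+^{-j/2}$ for all $j$. Iterating $W=(MW+\cU VW)\Lambda^{-1}$ gives
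\[
W=\sum_{j\ge0}M^j\cU\,VW\Lambda^{-j-1}.
\]
Lemma~\ref{res} and Cauchy's estimate give $\|M^j\cU\|\le O_P(1)r^{-j}$ for $j\ge0$, and $\|\cU^\top M^j\cU\|\le o_P(1)r^{-j}$ for $j\ge1$, uniformly in $j$. As $r\sqrt{\mu_+}$ exceeds one by a constant,
\[
\|M^mW\|\le O_P(1)r^{-m}\ \text{ uniformly in }m,\qquad
\|\cU^\top M^mW\|=o_P(1)\ \text{ for fixed }m\ge1 .
\]
Thus $VW=E\cU^\top W+o_P(1)$, and $VM^jW=o_P(1)$ for fixed $j\ge1$. Now use
\[
\cT^m=M^m+\sum_{j<m}\cT^{m-1-j}\,\cU VM^j .
\]
For fixed $m$ and all unit vectors $\omega$ in the span of $W$, this gives
\[
c\,\mu_+^{m/2}\le\|\cT^m\omega\|\le O_P(1)r^{-m}+C^m\|\cU^\top\omega\|+o_P(1).
\]
Choose $m$ so that the first term on the right is at most half the left side, outside an event of probability $\epsilon$. Then $\|\cU^\top\omega\|\ge c'>0$.

Take $\omega=(u,0)$ with $u\in\cW$, or $\omega=(0,u)$ with $u\in JB\cW$. In both cases $\one^\top u=0$, so \eqref{lln} gives $\|\cU^\top\omega\|^2=\sig(u)+o_P(1)$.

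For $t\ge10\delta^{-1}\log n$, part 1 shows that the spans of $X_{t-1}$ and $X_t$ are within $o_P(1)$ of $\cW$. For $u\in\cW$ we have $\|JBu\|\ge\|Tu\|/K\ge c\|u\|$, so the span of $Y_t$ is within $o_P(1)$ of $JB\cW$. Finally, $\sig$ is the Rayleigh quotient of a matrix of bounded norm, so the lower bound passes to these spans.
\end{proof}

\section{Proofs of Theorems \ref{ls} and \ref{opt}}

\begin{proof}[Proof of Theorem \ref{ls}]
The range of $F_x$ lies in the column space of $X$. By Lemma~\ref{hat},
\[
\Gamma_x=F_x^*\diag\big(\min\{K(1-h_i),\varphi(h_i)\}\big)F_x,\qquad\varphi(h)=\sqrt{(1-h)/h}.
\]
The tangent to $\varphi$ at $a$ is
\[
\ell(h)=\alpha\Big(1-\frac{h-a}{2a(1-a)}\Big).
\]
The function $\varphi$ is convex on $(0,3/4]$ and concave on $[3/4,1]$. As $a\le1/2$, we have $\ell(1)\le0=\varphi(1)$, so $\varphi\ge\ell$ on $(0,1]$. Also $\ell(0)\le2\alpha\le K$, so $K(1-h)\ge\ell(h)$ on $[0,1]$. Since $\ell$ is decreasing, \eqref{lev} gives
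\[
\Gamma_x\succeq\alpha F_x^*F_x-o_P(1)I .
\]
By the law of large numbers, $F_x^*F_x=\kappa_x+o_P(1)$ in Hilbert--Schmidt norm. The same argument applies to $\Gamma_y$. The eigenvalues of a product of two bounded positive semidefinite operators are monotone and Lipschitz in each factor. Hence $\lambda_j(\Gamma)\ge\alpha\beta\lambda_j(\kappa_x\kappa_y)-o_P(1)$.

Let $T_x\psi=\E[\psi(z)\mid x]$, so that $T_x^*T_x=\kappa_x$, and define $T_y$ similarly. By conditional independence, the cross-covariance operator between centered functions of the two views is $T_xT_y^*$. Its singular functions with nonzero singular value lie in the ranges of $T_x$ and $T_y$, so they are linear. Its singular values are therefore the $d_j$, and $\lambda_j(\kappa_x\kappa_y)=d_j^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{opt}]
\emph{Above the threshold.} Given the signs, \eqref{words} is a hidden state model with a uniform $z=\pm1$ and $f_z(v)=1+\sqrt d\,z\tilde\xi_v$. Here $\rho_x\rho_y\le d$.

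Let $n_i=1/h_i$ be the number of occurrences of the word $x_i$, and put $\phi_i=\min(1,K/n_i)(n_i-1)\le K$. The matrix $\sigma A$ has entries in $[0,1]$ and norm at most $K$, and its $i$th row has squared norm at most $\phi_i$. By Lemma~\ref{hat}, $\Gamma_x$ is the scalar
\[
\Gamma_x=\frac d{\sigma n}\sum_i\phi_i\tilde\xi_{x_i}^2 .
\]
We have $\E(n_1-1)\to\tau_x$, and $\E n_1^2$ is bounded. So for any $\epsilon>0$ we can choose $K$ with $\tau_x-\epsilon\le\E\phi_1\le\tau_x+o(1)$. Changing one sample changes $\sum_i\phi_i$ by $O(K)$, so $n^{-1}\sum_i\phi_i=\E\phi_1+o_P(1)$.

The law of $X$ does not depend on the signs, and the event on which $\xi$ is conditioned has probability at least $1/2$. It follows that $n^{-1}\sum_i\phi_i\xi_{x_i}$ and $n^{-1}\sum_i\xi_{x_i}$ have second moments $O(1/n)$.

Take $\sigma^2=\tau_x+\epsilon$, and likewise for $Y$. The smoothers are then admissible under independence. They are also admissible under \eqref{words}, for all signs outside a set of probability $o(1)$. Under \eqref{words},
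\[
\Gamma\ge d^2\frac{(\tau_x-\epsilon)(\tau_y-\epsilon)}{\sqrt{(\tau_x+\epsilon)(\tau_y+\epsilon)}}-o_P(1),
\]
which exceeds one by a constant when $\epsilon$ is small. Under independence $\Gamma=0$. Theorem~\ref{main} gives the test.

\emph{Below the threshold.} Let primes denote an independent copy of the signs. Under independence, the second moment of the likelihood ratio is
\[
\E\big(1+d^2\langle\tilde\xi,\tilde\xi'\rangle_\mu\langle\tilde\eta,\tilde\eta'\rangle_\nu\big)^n .
\]
The first inner product equals $Z_x+O(1/n)$, where $Z_x=\sum_v\mu_v\xi_v\xi'_v$, and the second equals $Z_y+O(1/n)$. Removing the conditioning costs a factor of at most $16$. Then $Z_x$ and $Z_y$ are independent and subgaussian, with variance parameters $\|\mu\|^2$ and $\|\nu\|^2$. So the second moment is at most
\[
C\,\E e^{nd^2Z_xZ_y}\le C\,\E e^{n^2d^4\|\mu\|^2Z_y^2/2}\le C\big(1-n^2d^4\|\mu\|^2\|\nu\|^2\big)^{-1/2}=O(1).
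\]
By Cauchy--Schwarz, any event whose probability tends to zero under independence also has probability tending to zero under \eqref{words}.
\end{proof}

\end{document}
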